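# Exploration Budgets for Asymptotic Optimality of dRRT\*, with a Sharp Threshold for an Uninformed Graph Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motion of several robots in a common workspace can be planned by building one roadmap per robot and searching their tensor product implicitly. Shome, Solovey, Dobson, Halperin and Bekris showed that their planner dRRT\* is asymptotically optimal (AO) on this structure, but gave no bound on how long the search must run. This work provides such bounds. Consider $R\ge2$ holonomic robots with $d\ge2$ degrees of freedom each, $n$ uniform samples per robot, connection radius $r$, and $m$ random exploration steps. The cost is the sum of path lengths, the composite arc length, or the completion time.

First, dRRT\* is AO whenever $nr^d\to\infty$ and $mr^{Rd+1}\to\infty$. Second, when $r$ is at least the radius prescribed by Shome et al., a variant that omits pruning and returns the best path through the visited vertices is AO whenever $mr^{Rd}\to\infty$. Third, if moreover $r\to0$ and the search uses neither heuristic steps nor pruning, then $mr^{Rd}\to\infty$ is necessary for both planners, in every nontrivial instance with open free space. At the prescribed radius, the threshold for the uninformed variant is therefore exactly $(n/\log n)^R$. For dRRT\* itself, a factor $1/r$ remains between the bounds.

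## 1 Introduction

Manipulators that sort objects on one table, or vehicles that share a warehouse floor, must avoid each other while keeping their paths short. Guarantees on path quality generally require planning in the composite configuration space. For $R$ robots with $d$ degrees of freedom each, this space has dimension $D=Rd$, and an explicit roadmap in it soon becomes too large to store.

The dRRT\* planner of Shome et al. (2020) avoids storing one. It builds a roadmap with $n$ samples and connection radius $r$ for each robot, and grows a tree in the tensor product of these roadmaps. Its guarantee has two parts. Their Theorem 1 says that the product contains a near-optimal path when $r\ge r^*(n)$, where $r^*(n)$ has order $(\log n/n)^{1/d}$. Their Theorem 2 says that the search finds such a path as $n$ and the number of iterations tend to infinity.

The second part is proved by fixing the roadmaps and waiting for a finite Markov chain to be absorbed. It does not say how the number of iterations should grow with $n$. Some relation is needed when $r\to0$, since a solution then has at least order $1/r$ edges. The product has about $n^R$ vertices, so the guarantee leaves open whether the implicit search can avoid visiting most of them.

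This work replaces the unquantified limit by explicit conditions on the number $m$ of random exploration steps. For three additive cost functions, and with the conventions of Section 4, it proves the following.

- **A budget for dRRT\*.** If $nr^d\to\infty$ and $mr^{D+1}\to\infty$, then dRRT\* is AO, with or without its heuristic steps and pruning (Theorem 1). The budget depends on $n$ only through $r$.
- **A smaller budget for a graph variant.** The variant, called dRRG, grows the tree without pruning and returns the best path through its vertices. If $r\ge r^*(n)$ and $mr^D\to\infty$, it is AO (Theorem 2).
- **A matching lower bound.** Suppose that $r\ge r^*(n)$, that $r\to0$, and that the search uses no heuristic steps and no pruning. If $mr^D$ is bounded, then with probability tending to one the visited vertices carry no near-optimal path. This holds in every instance with open free space and distinct start and target (Theorem 3).

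At $r=r^*(n)$, uninformed dRRG is thus AO if and only if $m/(n/\log n)^R\to\infty$. A vanishing fraction of the tensor roadmap suffices, but the power $R$ cannot be avoided.

Section 2 reviews related results and Section 3 defines the problem. Sections 4 and 5 describe the planners. Section 6 contains the proofs, and Section 7 discusses what remains open.

## 2 Prior Work

Products of single-robot roadmaps go back to Švestka and Overmars (1998). They are searched implicitly by M\* (Wagner and Choset 2015) and by dRRT (Solovey et al. 2016). Dobson et al. (2017) and Shome et al. (2020) added rewiring and proved asymptotic optimality, using the radius of Janson et al. (2015).

Later work sharpened the conditions under which the roadmap *contains* a good path. Solovey and Kleinbort (2020) used percolation to obtain constant-factor guarantees at radii of order $n^{-1/d}$, and pointed out consequences for dRRT\*. Dayan et al. (2023) gave finite deterministic sample sets whose tensor roadmap is near-optimal. Neither paper bounds the search.

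More recently, Huang et al. (2026) proved almost-sure convergence for a parallel planner on tensor roadmaps, along schedules in which the iteration count exceeds an unspecified function of $n$. Duong et al. (2026) extended asymptotic optimality to multi-robot task and motion planning. I know of no earlier explicit search budget, sufficient or necessary, for the asymptotic optimality of dRRT\*.

The closest techniques come from single-robot planning. Solovey et al. (2020) observed that the optimality proof for RRT\* needs samples that arrive in the right order, which costs one extra power of the radius. Theorem 1 carries that idea over to tensor roadmaps. It treats the nearest vertex as in Kleinbort et al. (2019).

The variant dRRG is modeled on RRG (Karaman and Frazzoli 2011) and RRT# (Arslan and Tsiotras 2013). Anand and Devroye (2020) showed that RRT with step $r$ covers the $D$-dimensional cube in expected time $\Theta(r^{-D}\log(1/r))$, and reaches the far half of the square in expected time $O(r^{-3/2})$. Lemma 6 adapts their argument for the second bound. Theorem 2 allows budgets below that covering scale, so its proof has to route around unexplored holes.

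The routing uses the Lipschitz percolation construction of Dirr et al. (2010). The lower bound uses path counting of the kind familiar from first-passage percolation (Kesten 1986).

## 3 Problem Setup and Notation

Fix $R\ge2$ and $d\ge2$, and let $D=Rd$. Robot $i$ moves in $[0,1]^d$ and has an open free space $\mathbb C_i^f\subset(0,1)^d$. The composite free space $\mathbb C^f\subset\prod_i\mathbb C_i^f$ also excludes collisions between robots, and is open as well. Thus touching counts as a collision.

The component of $X\in\mathbb R^D$ that belongs to robot $i$ is $X_i$. The Euclidean norm is $|\cdot|$, the closed Euclidean ball is $B(\cdot,\cdot)$, and $\zeta_d$ is the volume of the unit ball in $\mathbb R^d$. Note that $B(X,\rho)\subset\mathbb C^f$ implies $B(X_i,\rho)\subset\mathbb C_i^f$.

The cost of a trajectory is its length in one of the norms
$$\|X\|=\sum_i|X_i|,\qquad \|X\|=|X|,\qquad \|X\|=\max_i|X_i|.$$
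These give the sum of path lengths, the composite arc length, and the completion time under unit speed limits. Each satisfies $|X|/\sqrt R\le\|X\|\le\sqrt R\,|X|$. Shome et al. use the first two costs and also the length of the longest individual path. That cost is not additive and is discussed in Section 7.

A query consists of distinct $S,T\in\mathbb C^f$ that are joined by a trajectory in $\mathbb C^f$. Every such trajectory has positive clearance, because $\mathbb C^f$ is open. The robust optimum $c^*\in(0,\infty)$ is therefore the infimum of their costs.

**Definition 1.** A *schedule* is a pair of sequences $r=r(n)\in(0,\sqrt d]$ and $m=m(n)\in\mathbb N$. A planner is *AO along the schedule* if, for every $\epsilon>0$, it returns a path of cost at most $(1+\epsilon)c^*$ with probability tending to one as $n\to\infty$. Returning no path counts as infinite cost.

"With probability tending to one" is abbreviated a.a.s. Throughout, $k=nr^d$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the instance and on fixed parameters such as $\epsilon$, but never on $n$, $r$ or $m$.

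## 4 Algorithmic Foundations

### 4.1 Tensor-product roadmap

The roadmap $\mathbb G_i$ has as vertices $S_i$, $T_i$ and $n$ independent uniform samples from $\mathbb C_i^f$. Two vertices are *neighbors* if they are at distance at most $r$ and the segment between them lies in $\mathbb C_i^f$. Each vertex is its own neighbor.

The vertices of the tensor roadmap are the $R$-tuples of roadmap vertices. Two tuples form an edge if their components are neighbors for every robot, so an edge has Euclidean length at most $\sqrt R\,r$. An edge is *valid* if its segment lies in $\mathbb C^f$.

For fixed $\eta>0$, the radius of Shome et al. is
$$r^*(n)=2(1+\eta)\left(\frac{\mu\log n}{d\,\zeta_d\,n}\right)^{1/d}.$$
Here $\mu=\max_i\operatorname{vol}(\mathbb C_i^f)$. That is, the free volume in their formula is read as a single-robot volume, as in Janson et al. (2015).

### 4.2 dRRT\*

The planner grows a tree of valid edges from the root $S$. Let $g(U)$ be the cost of the tree path to $U$. An *exploration step* proceeds as follows.

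1. Draw $Q$ uniformly from $[0,1]^D$, and let $V$ be a tree vertex nearest to $Q$ in Euclidean distance.
2. Independently for each robot, draw a uniform neighbor $W_i$ of $V_i$. This gives the *proposal* $W$.
3. Let $\tilde g$ be the minimum of $g(U)+\|W-U\|$ over tree vertices $U$ such that $UW$ is a valid edge. Stop if there is no such $U$.
4. *Pruning:* stop if $\tilde g$ exceeds the cost of the best stored solution.
5. If $W$ is new, or if $\tilde g<g(W)$, attach $W$ to a minimizer $U$. Then reattach to $W$ every tree vertex whose cost a valid edge from $W$ would lower.

At arbitrary times, and always at the end, the planner considers the tree paths that can be completed to $T$ by one valid edge. It stores the best solution seen, and finally returns it.

This is the exploratory branch of the algorithm of Shome et al., with two points of their pseudocode made precise. Pruning tests the cost through the best parent, and the connection to the target may use one additional edge.

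Their algorithm also makes greedy steps guided by a heuristic. To cover these, any finite number of *auxiliary steps* is allowed between exploration steps. An auxiliary step may depend on the past in any way. It may add vertices and rewire along valid edges, but may not delete a vertex or increase a value of $g$. The budget $m$ counts only exploration steps.

The search is called *plain* if it has no auxiliary steps and no pruning.

## 5 A Graph Variant of dRRT\*

The *explored graph* consists of $T$, the tree vertices, and all valid edges among these points. Every solution returned by dRRT\* is a path in this graph.

The planner **dRRG** grows the tree as above, but without pruning. It returns a cheapest path from $S$ to $T$ in the explored graph, which takes one run of Dijkstra's algorithm. In a plain search, each edge between two tree vertices is already examined in line 3 when its later endpoint is inserted.

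## 6 Analysis

This section first bounds the time that dRRT\* needs to follow a chain of small targets in order. It then shows that the targets are reached much sooner when the order is irrelevant, and finally that the resulting budget is necessary.

Two general tools are used throughout. The first is the martingale form of the Chernoff bounds.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be finitely many $\{0,1\}$-valued variables adapted to a filtration $(\mathcal F_t)$. Put $\xi=\sum_t\xi_t$ and $\pi=\sum_t\Pr[\xi_t=1\mid\mathcal F_{t-1}]$. For all $a,b,s>0$:*

1. *$\Pr[\xi\le a,\ \pi\ge b]\le\exp(sa-(1-e^{-s})b)$. In particular, this probability is at most $e^{a-b/2}$.*
2. *$\Pr[\xi\ge a,\ \pi\le b]\le(eb/a)^a$.*

*Proof.* Successive conditioning and $1+x\le e^x$ give $\mathbb E\exp(s\xi-(e^s-1)\pi)\le1$ for every real $s$. Markov's inequality with $-s$ in place of $s$ gives (1). For (2), take $e^s=a/b$ if $a>b$. Otherwise the bound is trivial. ∎

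The second is a finite version of the construction of Dirr et al. (2010). A *crossing* of $\{0,\dots,N\}^2$ is a sequence of its points $(j,h(j))$, $0\le j\le N$, with $h(0)=h(N)=0$ and $|h(j+1)-h(j)|\le1$.

**Lemma 2.** *Suppose some points of $\{0,\dots,N\}^2$ are declared bad at random, and every set $Z$ is entirely bad with probability at most $p^{|Z|}$. Then with probability at least $1-72p$ there is a crossing without bad points.*

*Proof.* We may assume $p\le1/18$. Add rows above row $N$, with no bad points. Consider walks that start in row $0$, stay in columns $0,\dots,N$ and in nonnegative rows, and use two kinds of moves:

- from a bad point $(j,h)$ to $(j,h+1)$;
- from any point $(j,h)$ to $(j\pm1,h-1)$.

Let $h(j)$ be the greatest height reachable in column $j$. By maximality, $(j,h(j))$ is not bad. The second kind of move gives $|h(j+1)-h(j)|\le1$.

If $h(0)=a\ge1$, then after erasing loops some self-avoiding walk ends at $(0,a)$. It has $u\ge a$ upward moves and $u-a$ downward moves. Given $a$ and $u$, there are at most $3^{2u}$ possible walks, and each needs $u$ specified points to be bad. Hence
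$$\Pr[h(0)\ge1]\le\sum_{u\ge1}u(9p)^u\le36p.$$
The same holds for $h(N)$. Finally, $h(0)=0$ implies $h(j)\le j\le N$. ∎

### 6.1 Convergence of dRRT\*

**Theorem 1.** *Suppose $nr^d\to\infty$, and fix $\epsilon>0$. There are constants $c,C$ such that a.a.s. the roadmaps have the following property. For every $m$, with or without pruning and auxiliary steps, the path $\Sigma$ returned by dRRT\* after $m$ exploration steps satisfies*
$$\Pr\big[\operatorname{cost}(\Sigma)>(1+\epsilon)c^*\ \big|\ \mathbb G_1,\dots,\mathbb G_R\big]\le\exp\big(C/r-c\,mr^D\big).$$
*In particular, dRRT\* is AO along every schedule with $nr^d\to\infty$ and $mr^{D+1}\to\infty$.*

Assume $\epsilon\le1$. Choose a polygonal path $\Gamma\subset\mathbb C^f$ from $S$ to $T$, of cost at most $(1+\epsilon/3)c^*$, such that every robot moves on every side. To obtain it, inscribe a fine polygon with at least one interior corner in a near-optimal trajectory, and perturb the interior corners slightly.

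Choose $\delta\in(0,1)$ so that the closed $\delta$-neighborhood of $\Gamma$ is free and every side has Euclidean length at least $\delta$. Put
$$\ell=\frac{\delta r}{8\sqrt d},\qquad \theta=\min\Big\{\frac{\epsilon}{18R},\ \frac{\delta}{16\sqrt D}\Big\}.$$
Then $\ell\le\min\{\delta,r\}/8$.

For a side $AA'$ of $\Gamma$, let $N=\lceil|A'-A|/\ell\rceil$ and $\Delta=(A'-A)/N$, so that $\ell/2\le|\Delta|\le\ell$. Since $d\ge2$, we can fix a unit vector $\nu\in\mathbb R^D$ with $\nu_i\ne0$ and $\nu_i\perp A_i'-A_i$ for all $i$. The *sheet* of this side consists of the *sites*
$$X(j,h)=A+j\Delta+h\theta\ell\,\nu,\qquad 0\le j,h\le N.$$
Sheets have two properties.

- **(S1)** Every site $X$ is within $N\theta\ell\le2\theta\sqrt D\le\delta/8$ of $\Gamma$. Hence $B(X,7\delta/8)\subset\mathbb C^f$.
- **(S2)** For each $i$, the points $X(j,h)_i$ form a planar rectangular grid with both spacings at least $cr$. Hence, for $t\ge1$, a ball of radius $tr$ in $\mathbb R^d$ contains the $i$-th components of at most $Ct^2$ sites of the sheet.

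A *chain* is obtained by choosing a crossing of each sheet and concatenating the crossings, listing each corner once. It is a sequence $S=X^0,X^1,\dots,X^M=T$ with $M\le C/r$. Let $b_j=(1+6R\theta)\|\Delta\|$, where $\Delta$ belongs to the sheet of the move from $X^{j-1}$ to $X^j$. Then
$$\sum_jb_j=(1+6R\theta)\operatorname{cost}(\Gamma)\le(1+\epsilon)c^*.\tag{1}$$

**Claim 1.** *Any tensor vertices $U\in B(X^{j-1},\theta\ell)$ and $W\in B(X^j,\theta\ell)$ form a valid edge of cost at most $b_j$.*

*Proof.* We have $|W-U-\Delta|\le3\theta\ell\le6\theta|\Delta|$. Comparing the two norms gives $\|W-U\|\le b_j$. Moreover, $|W-U|\le2\ell\le r$, and both points lie in the free ball $B(X^{j-1},3\ell)$. ∎

The roadmaps may be too sparse or too crowded near some sites. Fix a constant $K\ge1$; for the present theorem $K=1$ suffices. Call a site $X$ *regular* if, for every robot $i$:

- each ball of radius $\theta\ell/\sqrt R$ inside $\mathbb C_i^f\cap B(X_i,(K+2)r)$ contains at least $c_1k$ samples;
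- the ball $B(X_i,(K+2)r)$ contains at most $C_1k$ samples.

**Lemma 3.** *For suitable constants $c_1,C_1$, a set $Z$ of sites of one sheet is entirely irregular with probability at most $(Ce^{-ck})^{|Z|}$.*

*Proof.* Tile $\mathbb R^d$ by cubes of side $\theta\ell/\sqrt D$. A ball of radius $\theta\ell/\sqrt R$ contains the tile of its center. Define $c_1$ by $4c_1k=n(\theta\ell/\sqrt D)^d$, so that a tile inside $\mathbb C_i^f$ has at least $4c_1k$ samples in expectation. Choose $C_1$ so that a ball of radius $(K+2)r$ has at most $C_1k/e^2$ samples in expectation.

An irregular site has, for some robot $i$, a defect of one of two kinds. Either a free tile inside $B(X_i,(K+2)r)$ has fewer than $c_1k$ samples, or this ball has more than $C_1k$.

If all of $Z$ is irregular, at least $|Z|/(2R)$ sites share the robot and the kind of defect. By (S2), some $s=\lceil c|Z|\rceil$ of them have disjoint balls $B(X_i,(K+2)r)$. The robot, the kind, these sites and their tiles can be chosen in at most $C^{|Z|}$ ways. For each choice, apply Lemma 1 to the number of samples in the union of the tiles or of the balls. It gives probability at most $e^{-c_1ks}$ or $e^{-C_1ks}$, respectively. ∎

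Near a regular site, the search can move in any prescribed direction.

**Lemma 4.** *Let $k\ge1$ and let $X$ be regular. Let $U$ be a tree vertex with $|U-X|\le Kr$ and $B(U,3\ell)\subset\mathbb C^f$, and let $Y\in B(U,2\ell)$. Given the past, the next exploration step has $Q\in B(U,\ell)$ and $W\in B(Y,\theta\ell)$ with probability at least $cr^D$. In that case $UW$ is a valid edge.*

*Proof.* The event $Q\in B(U,\ell)$ has probability $\zeta_D\ell^D$. It implies $|V-Q|\le\ell$, and hence $|V-U|\le2\ell$.

The ball $B(Y_i,\theta\ell/\sqrt R)$ lies in $B(U_i,3\ell)\subset\mathbb C_i^f\cap B(X_i,(K+2)r)$, so it contains at least $c_1k$ samples. All of them are neighbors of $V_i$, because they are within $5\ell\le r$ of $V_i$ and share a free ball with it. Since $B(V_i,r)\subset B(X_i,(K+2)r)$, the vertex $V_i$ has at most $C_1k+2$ neighbors.

Thus every $W_i$ falls in its ball with probability at least $(c_1/(C_1+2))^R$. In that case $|W-Y|\le\theta\ell$ and $W\in B(U,3\ell)$, so $UW$ is valid. ∎

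*Proof of Theorem 1.* The number of sheets is fixed. By Lemmas 2 and 3, a.a.s. there is a chain of regular sites. Condition on the roadmaps and fix such a chain.

For $0\le j<M$, say that *stage $j$* has been reached if some tree vertex $U\in B(X^j,\theta\ell)$ has $g(U)\le b_1+\dots+b_j$. Stage $0$ is reached at the start, and a stage is never lost. Say that the search is *done* if it has reached stage $M-1$ or has stored a solution of cost at most $(1+\epsilon)c^*$. By Claim 1 and (1), a search that is done returns a solution of cost at most $(1+\epsilon)c^*$.

Suppose the search is not done, and let $j$ be its highest stage, witnessed by $U$. Lemma 4 applies with $X=Y=X^{j+1}$. With probability at least $cr^D$, the proposal lies in $B(X^{j+1},\theta\ell)$, and then
$$\tilde g\le g(U)+b_{j+1}\le(1+\epsilon)c^*.$$
Such a proposal is not pruned, so stage $j+1$ is reached.

If the search is not done after $m$ steps, fewer than $M$ steps have raised the stage, although each had conditional probability at least $cr^D$ of doing so. Lemma 1(1) bounds the probability of this by $\exp(M-cmr^D/2)$. Since $M\le C/r$, the theorem follows. ∎

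### 6.2 Convergence of dRRG

**Theorem 2.** *With or without auxiliary steps, dRRG is AO along every schedule with $r\ge r^*(n)$ and $mr^D\to\infty$.*

The proof shows that large unexplored holes shrink much faster than small ones. The holes that survive are then too rare to block every chain. The first step is to check that the roadmaps have no dead ends away from the obstacles.

**Lemma 5.** *Let $r\ge r^*(n)$. There are constants $\alpha\in(0,1)$, $c_2$ and $C_2$ such that a.a.s. the following hold for every robot $i$.*

*(a) If $B(v,r)\subset\mathbb C_i^f$ and $|\omega|=1$, the cap $\{y\in B(v,r):\langle y-v,\omega\rangle\ge\alpha r\}$ contains at least $c_2k$ vertices of $\mathbb G_i$.*

*(b) Every ball of radius $r$ contains at most $C_2k$ vertices of $\mathbb G_i$.*

*Furthermore, for each $\beta>0$ there is $\phi\in(0,1)$ such that a.a.s., for every robot $i$:*

*(c) The $\phi r$-neighborhood of any segment of length $r$ contains at most $\beta k$ vertices of $\mathbb G_i$.*

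*Proof.* For (a), take an $\alpha r$-net of the cube and an $\alpha$-net of the unit sphere. Every cap contains a test set
$$\{y\in B(v',(1-\alpha)r):\langle y-v',\omega'\rangle\ge3\alpha r\}$$
with $v'$ and $\omega'$ in these nets. There are $O(r^{-d})=O(n)$ test sets. For small $\alpha$, each has volume at least $\zeta_dr^d/(2(1+\eta))$. The expected number of samples in a free test set is then at least
$$\Lambda=\frac{\zeta_dk}{2\mu(1+\eta)}\ge(1+\eta)^{d-1}\,\frac{2^{d-1}}{d}\log n\ge(1+\eta)\log n.$$
Choose $s$ large and then $\tau>0$ small, so that $(1+\eta)(1-e^{-s}-s\tau)>1$. By Lemma 1(1), a free test set has at most $\tau\Lambda$ samples with probability $o(1/n)$. A union bound proves (a).

For (b), use as test sets the balls of radius $2r$ centered on a grid of mesh $r/\sqrt d$. For (c), use the $2\phi r$-neighborhoods of segments of length at most $3r$ with endpoints on a grid of mesh $\phi r/\sqrt d$. In each case, $O(n)$ test sets meet the cube. Their expected sample counts are at most $Ck$ and $C\phi^{d-1}k$, with $C$ independent of $\phi$.

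Recall that $k\ge c\log n$. For large $C_2$ and small $\phi$, Lemma 1(2) shows that a test set has at least $C_2k/2$ samples, respectively $\beta k/2$ samples, with probability at most $n^{-2}$. A union bound finishes the proof, since the two query vertices are negligible as $k\to\infty$. ∎

Call the roadmaps *balanced* if (a) and (b) hold. Suppose they are balanced and $B(V,r)\subset\mathbb C^f$. For any unit vector $u\in\mathbb R^D$ determined before $W$ is drawn,
$$\Pr[\langle W-V,u\rangle\ge\alpha r]\ge p_0:=(c_2/C_2)^R.\tag{2}$$
Indeed, with probability at least $p_0$, every robot has $\langle W_i-V_i,u_i\rangle\ge\alpha r|u_i|$, and $\sum_i|u_i|\ge1$.

From now on, let $K=4R/\alpha$. Write $\rho(X)$ for the current distance from $X$ to the nearest tree vertex. This quantity never increases.

**Lemma 6.** *Suppose the roadmaps are balanced and pruning is off. Let $\rho=\rho(X)\ge Kr$ and $B(X,2\rho)\subset\mathbb C^f$. With probability at least*
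$$c\,r^D(\rho/r)^{(D+1)/2},$$
*the next exploration step has $Q\in B(X,2\rho)$ and lowers $\rho(X)$ by at least $\alpha r/4$.*

*Proof.* Let $U$ be a tree vertex nearest to $X$, and consider the ellipsoid
$$\mathcal E=\{Q:|Q-U|+|Q-X|\le\rho+\alpha r/4\}\subset B(X,2\rho).$$
One semi-axis is at least $\rho/2$, and the other $D-1$ are at least $\sqrt{\alpha r\rho/8}$. Its volume is therefore at least $cr^D(\rho/r)^{(D+1)/2}$.

If $Q\in\mathcal E$, then $\rho'=|V-X|$ satisfies
$$\rho\le\rho'\le|V-Q|+|Q-X|\le|U-Q|+|Q-X|\le\rho+\alpha r/4.$$
Apply (2) with $u=(X-V)/\rho'$. Since $\rho'\ge Rr/\alpha$, with probability at least $p_0$,
$$|W-X|^2\le\rho'^2-2\alpha r\rho'+Rr^2\le(\rho'-\alpha r/2)^2.$$
Then $|W-X|\le\rho-\alpha r/4$. The edge $VW$ lies in $B(X,2\rho)$, so $W$ joins the tree. ∎

It suffices to prove Theorem 2 when $r\to0$. Indeed, every subsequence has a further subsequence on which either $r\to0$ or $r$ is bounded below. In the second case $mr^{D+1}\to\infty$, and Theorem 1 applies because dRRG does at least as well as dRRT\* without pruning.

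So assume $r\to0$, put $\lambda=mr^D$, and take $n$ large. Use the sheets of Section 6.1, with the present value of $K$ in the definition of regularity.

**Claim 2.** *Given balanced roadmaps, a.a.s. every site $X$ has $\rho(X)\le3\delta/16$ after $\lfloor m/3\rfloor$ exploration steps.*

*Proof.* Place points $S=P^0,\dots,P^q=T$ along $\Gamma$, with arcs of length at most $\delta/32$ between them. As long as some $\rho(P^a)$ exceeds $\delta/32$, consider the first such $a$. It satisfies $\rho(P^a)\le\delta/16$. By Lemma 6, the next step lowers $\rho(P^a)$ by at least $\alpha r/4$ with probability at least $cr^{(D-1)/2}$.

At most $C/r$ such decreases can occur in total. By Lemma 1(1), some $\rho(P^a)$ still exceeds $\delta/32$ after $\lfloor m/3\rfloor$ steps with probability at most $\exp(C/r-cmr^{(D-1)/2})$. This tends to zero, because $mr^{(D+1)/2}\ge\lambda\to\infty$. The claim follows from (S1). ∎

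Let $\rho_j=2^jKr$ for $j\ge0$, and let $\rho_{-1}=\theta\ell$. Let $J$ be the least index with $\rho_J\ge3\delta/16$, so that $\rho_J<3\delta/8$.

After the first $\lfloor m/3\rfloor$ steps, reserve consecutive windows $I_J,I_{J-1},\dots,I_0$ of exploration steps, with $|I_j|=\lfloor m2^{-j/2}/6\rfloor$. Their total length is less than $2m/3$. Since $2^J\le C/r$, we have $|I_j|\ge m2^{-j/2}/12$ for large $n$.

A regular site $X$ *stalls at level $j$* if $\rho(X)\le\rho_j$ when $I_j$ begins and $\rho(X)>\rho_{j-1}$ when $I_j$ ends.

**Lemma 7.** *Condition on balanced roadmaps, and let $Z$ be a set of regular sites of one sheet. For large $n$, the probability that every site of $Z$ stalls at some level is at most $(2e^{-c\lambda})^{|Z|}$.*

*Proof.* Give each pair $(X,j)$ the ball $B(X,2\rho_j)$, which is free by (S1). The pair is *active* at a step of $I_j$ if $\rho_{j-1}<\rho(X)\le\rho_j$ just before that step. The step *advances* an active pair if $Q$ lies in its ball, and $\rho(X)$ either falls by at least $\min\{\alpha r/4,\ell/2\}$ or becomes at most $\theta\ell$. A pair can be advanced at most $C2^j$ times.

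An active pair is advanced with conditional probability at least $cr^D2^{5j/2}$. For $j\ge1$, this follows from Lemma 6 and $D\ge4$. For $j=0$, apply Lemma 4 with $U$ nearest to $X$, and with $Y$ on the segment $UX$ at distance $\min\{\ell,\rho(X)\}$ from $U$.

If $X$ stalls at level $j$, the pair $(X,j)$ is active throughout $I_j$. Its conditional probabilities of being advanced then sum to at least $c\lambda4^j$.

Fix a family $\mathcal P$ of pairs with disjoint balls, and let $w(\mathcal P)=\sum_{(X,j)\in\mathcal P}4^j$. One step advances at most one pair of $\mathcal P$, so the conditional probabilities add. For large $\lambda$, Lemma 1(1) gives a constant $c_3$ with
$$\Pr[\text{all pairs of }\mathcal P\text{ stall}]\le\exp\Big(\sum_{(X,j)\in\mathcal P}(C2^j-c\lambda4^j)\Big)\le e^{-2c_3\lambda w(\mathcal P)}.$$

Now suppose that every site of $Z$ stalls, and choose one stalling level for each. Go through the resulting pairs by decreasing level, and keep a pair if its ball misses the balls already kept. Every site of $Z$ is within $4\rho_j$ of the center of some kept pair $(X,j)$. By (S2), the kept family satisfies $w(\mathcal P)\ge c|Z|$.

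Sum over all possible such families, using one factor $e^{-c_3\lambda w(\mathcal P)}$ for this lower bound and the other for the count. The total is at most
$$e^{-c\lambda|Z|}\Big(1+\sum_{j\ge0}e^{-c_3\lambda4^j}\Big)^{|Z|}\le(2e^{-c\lambda})^{|Z|}.\qquad∎$$

*Proof of Theorem 2.* Call a site *bad* if it is irregular, or if the roadmaps are balanced and the site stalls. Let $Z$ be a set of sites of one sheet. Summing over its possible subsets of irregular sites, Lemmas 3 and 7 give
$$\Pr[Z\text{ is entirely bad}]\le(Ce^{-ck}+2e^{-c\lambda})^{|Z|}.$$
The base tends to zero. By Lemma 2, a.a.s. there is a chain with no bad site.

The roadmaps are also balanced a.a.s., and the conclusion of Claim 2 holds a.a.s. On these events, induction over the windows shows that every site $X$ of the chain ends with $\rho(X)\le\theta\ell$. Choose a tree vertex this close to each interior site of the chain, and use $S$ and $T$ at the ends. By Claim 1 and (1), these vertices form a path in the explored graph of cost at most $(1+\epsilon)c^*$. ∎

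### 6.3 Necessity of the budget

**Theorem 3.** *Suppose $r\ge r^*(n)$ and $r\to0$, and let the search be plain. For every instance as in Section 3 and every fixed $\lambda>0$, there is $\kappa>0$ with the following property. If $mr^D\le\lambda$, then a.a.s. the explored graph has no path from $S$ to $T$ of cost at most $c^*+\kappa$.*

The argument takes place near $S$. In this subsection, fix $\delta>0$ with $B(S,3\delta)\subset\mathbb C^f\setminus\{T\}$, and let
$$N=\big\lfloor\delta/(4\sqrt R\,r)\big\rfloor.$$
Partition $\mathbb R^D$ into a grid of cubical *cells* of diameter $\alpha r/4$. Throughout, $r$ is small enough.

The difficulty is that the nearest-vertex rule distributes the steps very unevenly. A priori, it might concentrate them along one path. For a set $\mathcal A$ of cells, let $\operatorname{load}(\mathcal A)$ be the number of steps whose vertex $V$ lies in a cell of $\mathcal A$.

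**Lemma 8.** *Condition on balanced roadmaps. Every fixed nonempty set $\mathcal A$ of cells inside $B(S,2\delta)$ satisfies*
$$\Pr[\operatorname{load}(\mathcal A)\ge x]\le2e^{-cx}\qquad\text{for all }x\ge C|\mathcal A|.$$

*Proof.* Call a step counted by the load *near* if $|Q-V|<Kr$, and *far* otherwise.

In a near step, $Q$ lies in a fixed set of volume at most $C|\mathcal A|r^D$. By Lemma 1(2), there are at least $x/2$ near steps with probability at most $(C\lambda|\mathcal A|/x)^{x/2}$. This is at most $e^{-x/2}$ when $x/|\mathcal A|$ is large.

For far steps, partition the unit sphere of $\mathbb R^D$ into a fixed number of sectors of diameter at most $\alpha/(4\sqrt R)$. The *type* of a far step consists of the cell of $V$ and the sector of $u=(Q-V)/|Q-V|$. The step *succeeds* if $\langle W-V,u\rangle\ge\alpha r$. Given the past and $Q$, this has probability at least $p_0$, by (2). The edge $VW$ lies in $B(S,3\delta)$, so $W$ is in the tree afterwards.

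After a success, no far step of the same type can occur. To see this, let $Q',V',u'$ belong to such a step. Then
$$\langle W-V',u'\rangle\ge\alpha r-|W-V|\,|u-u'|-|V-V'|\ge\alpha r/2.$$
Also $|W-V'|\le(\sqrt R+1)r$ and $|Q'-V'|\ge Kr$. Since $K\alpha=4R>(\sqrt R+1)^2$,
$$|Q'-W|^2\le|Q'-V'|^2-K\alpha r^2+(\sqrt R+1)^2r^2<|Q'-V'|^2.$$
This contradicts the choice of $V'$ as a nearest vertex.

Hence there are at most $C|\mathcal A|$ successes. Apply Lemma 1(1), revealing each $Q$ before its proposal. There are at least $x/2$ far steps with probability at most $\exp(C|\mathcal A|-p_0x/4)$, which proves the lemma. ∎

Next, a near-optimal solution forces some robot to move almost straight.

**Lemma 9.** *Let $\phi\in(0,1)$ and $\kappa=\phi^2\delta/(240R)$. Let $\Omega$ be a finite $\kappa/(2\delta)$-net of the unit sphere of $\mathbb R^d$. Suppose the explored graph has a solution of cost at most $c^*+\kappa$. Then there are a robot $i$, a direction $\omega\in\Omega$, and tree vertices $S=Y^0,\dots,Y^N$ in $B(S,\delta+\sqrt R\,r)$ such that:*

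1. *$\sum_j|Y^j-Y^{j-1}|\le3R\delta$;*
2. *$r\le\langle Y_i^j-Y_i^{j-1},\omega\rangle\le2r$ for every $j$;*
3. *for at least $N/2$ indices $j$, the component of $Y_i^j-Y_i^{j-1}$ orthogonal to $\omega$ has length at most $\phi r$.*

*Proof.* Let $X$ be the first vertex of the solution with $|X-S|\ge\delta$, and let $\Pi$ be the part of the solution up to $X$. Its vertices lie in $B(S,\delta+\sqrt R\,r)\subset B(S,2\delta)$, so they are tree vertices.

Replacing $\Pi$ by the segment $SX$ gives a free trajectory, whose cost is at least $c^*$. Hence
$$\operatorname{cost}(\Pi)\le\|X-S\|+\kappa.$$
In particular, the Euclidean length of $\Pi$ is at most $3R\delta$.

Let $a_i=|X_i-S_i|$, and let $L_i\ge a_i$ be the distance that robot $i$ travels along $\Pi$. Choose $i$ with the largest $a_i$, so that $a_i\ge|X-S|/\sqrt R$. Then
$$L_i\le a_i+2\sqrt R\,\kappa.\tag{3}$$
For the sum of lengths, this follows from $\sum_{i'}(L_{i'}-a_{i'})\le\kappa$. For the completion time, $L_i\le\operatorname{cost}(\Pi)\le a_i+\kappa$. For the arc length, the triangle inequality in $\mathbb R^R$ gives $\sum_{i'}L_{i'}^2\le\operatorname{cost}(\Pi)^2$. Thus $L_i^2-a_i^2\le3\kappa|X-S|$, and division by $L_i+a_i\ge2a_i$ gives (3).

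Choose $\omega\in\Omega$ so that $f(V)=\langle V_i-S_i,\omega\rangle$ satisfies $f(X)\ge a_i-\kappa$. Then $f(X)\ge\delta/(2\sqrt R)\ge2Nr$. Let $Y^j$ be the first vertex of $\Pi$ after $Y^{j-1}$ at which $f\ge f(Y^{j-1})+r$. Since $f$ changes by at most $r$ along an edge, these vertices exist for $j\le N$ and satisfy property 2. Property 1 follows from the bound on the length of $\Pi$.

By the triangle inequality and (3),
$$\sum_j\big(|Y_i^j-Y_i^{j-1}|-\langle Y_i^j-Y_i^{j-1},\omega\rangle\big)\le L_i-f(X)\le3\sqrt R\,\kappa.$$
Every term is nonnegative. An index whose orthogonal component exceeds $\phi r$ contributes at least $r(\sqrt{4+\phi^2}-2)\ge\phi^2r/5$. The number of such indices is therefore at most
$$\frac{15\sqrt R\,\kappa}{\phi^2r}=\frac{\delta}{16\sqrt R\,r}\le\frac N2.\qquad∎$$

*Proof of Theorem 3.* Condition on roadmaps that satisfy all three parts of Lemma 5, for a constant $\beta\le C_2$ chosen at the end. Let $\phi$ be the corresponding value, and take $\kappa$ and $\Omega$ from Lemma 9.

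A *route* is the sequence of cells of some points $S=Y^0,\dots,Y^N$ in $B(S,\delta+\sqrt R\,r)$ that satisfy property 1. The increments of the cell coordinates form a vector in $\mathbb Z^{DN}$ of $\ell_1$-norm at most $CN$. Hence the number of routes is at most
$$2^{DN}\binom{\lceil CN\rceil+DN}{DN}\le C_3^N.$$

For a route, let $\mathcal A$ consist of the cells within distance $\sqrt R\,r$ of its cells. Then $|\mathcal A|\le CN$, and these cells lie in $B(S,2\delta)$. By Lemma 8 and a union bound, there is a constant $H$ such that, with probability at least $1-2^{1-N}$,
$$\operatorname{load}(\mathcal A)\le HN\quad\text{for every route.}\tag{4}$$
Neither $C_3$ nor $H$ depends on $\beta$.

Fix a route, a robot $i$ and a direction $\omega\in\Omega$. A *candidate* is a sequence $S_i=y^0,y^1,\dots,y^N$ of vertices of $\mathbb G_i$ that lie in the $i$-th projections of the route's cells and satisfy properties 2 and 3.

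Given $y^{j-1}$, Lemma 5(b) leaves at most $C_2k$ choices for $y^j$. If $j$ is one of the indices in property 3, Lemma 5(c) leaves at most $\beta k$ choices. The number of candidates is therefore at most
$$2^N(\beta C_2)^{N/2}k^N.$$

A step *hits* a candidate if $V$ lies in a cell of $\mathcal A$ and $W_i\in\{y^1,\dots,y^N\}$. By property 2, at most three of these points are neighbors of $V_i$. By Lemma 5(a), $V_i$ has at least $c_2k$ neighbors. Given the past and $Q$, a step counted by the load thus hits with probability at most $3/(c_2k)$. By Lemma 1(2), the probability that (4) holds and the candidate is hit at least $N$ times is at most
$$\Big(\frac{3eH}{c_2k}\Big)^N.$$

Suppose that a solution of cost at most $c^*+\kappa$ exists in the explored graph. Lemma 9 then supplies a route, a robot, a direction and a candidate. The vertices $Y^1,\dots,Y^N$ are distinct and differ from $S$. Because the search is plain, each was the proposal of a different exploration step, and that step had $|V-Y^j|\le\sqrt R\,r$. So the candidate was hit at least $N$ times.

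The probability of such a solution is consequently at most
$$2^{1-N}+R\,|\Omega|\left(\frac{6eHC_3\sqrt{\beta C_2}}{c_2}\right)^N.$$
Choose $\beta$ so that the expression in parentheses is at most $1/2$. Since $\Omega$ is fixed and $N\to\infty$, the bound tends to zero. ∎

**Corollary 1.** *Suppose $r\ge r^*(n)$ and $r\to0$. In every instance as in Section 3, dRRG with plain search is AO if and only if $mr^{Rd}\to\infty$. For $r=r^*(n)$, the condition is*
$$\frac{m}{(n/\log n)^R}\longrightarrow\infty.$$
*The same condition is necessary for dRRT\* with plain search.*

*Proof.* Sufficiency is Theorem 2. If $mr^D$ does not tend to infinity, it is bounded along a subsequence, and Theorem 3 applies there. Both planners return paths of the explored graph, so neither is AO. ∎

## 7 Discussion

The budgets proved here are governed by the connection radius. At a fixed radius, dRRT\* is AO however slowly $m$ grows compared with $n$. At the radius $r^*(n)$, it is AO once $m/(n/\log n)^{R+1/d}\to\infty$. At that radius, plain dRRG needs, and only needs, a number of steps that is a diverging multiple of $(n/\log n)^R$.

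The results are stated for additive costs. For $r\to0$, Theorem 2 also holds for the length of the longest individual path, provided dRRG returns the best explored path for that cost. To see this, choose $\Gamma$ near-optimal for that cost. In Claim 1, robot $i$ moves by at most $|\Delta_i|+6\theta|\Delta|$. The Euclidean length of $\Gamma$ is at most $R\operatorname{cost}(\Gamma)$, so the constructed path again costs at most $(1+6R\theta)\operatorname{cost}(\Gamma)$. Theorems 1 and 3 are not claimed for this cost, and Dijkstra's algorithm no longer finds the best explored path.

Two questions remain open. For dRRT\* with plain search and $r^*(n)\le r\to0$, the sufficient scale $r^{-Rd-1}$ and the necessary scale $r^{-Rd}$ differ by a factor $1/r$. This factor comes from making the improvements in order along the path, and the present analysis does not decide whether it is needed. Also, Theorem 3 does not apply to heuristic steps or pruning, which may reduce the budget on particular instances.
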